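# Optimal Private Coresets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private coreset for $k$-median is an $\alpha$-differentially private weighted point set that preserves the cost of every set of $k$ centers, up to a factor $1\pm\epsilon$ and an additive error $\beta$. Feldman, Fiat, Kaplan and Nissim [STOC 2009] gave an efficient construction for $n$ points in fixed dimension $d$, with $\beta=k^{O(d)}\epsilon^{-2d}/\alpha$ up to logarithmic factors. Later work improved the dependence on $k$.

We determine the best possible additive error for every fixed $d\ge2$. Up to logarithmic factors that do not involve $n$, it is

$$\frac{k^{1-1/d}}{\alpha}\cdot\epsilon^{-\max\left\{0,\ \frac{d-3}{d+3}\right\}}.$$

For $d\le3$ we attain this bound in fully polynomial time. For $d\ge4$ we attain it in time that is polynomial whenever $k$ or $\epsilon$ is constant.

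We also show that the multiplicative error can be removed altogether in dimensions two and three. In the plane the additive error is then $O(\sqrt k/\alpha)$ for all $n$. From dimension four on, removing the multiplicative error costs a power of $n$.

**Keywords:** Coresets, differential privacy, $k$-median, discrepancy.

## 1. INTRODUCTION

Suppose that a curator holds the locations $P$ of $n$ individuals, and that analysts wish to evaluate placements of $k$ facilities. The cost $Q(P)$ of a placement $Q$ is the total distance from the individuals to their nearest facilities. Each noisy answer uses up some privacy, so the curator would prefer to publish one private summary from which all costs can be estimated.

**Private Coresets.** Feldman, Fiat, Kaplan and Nissim [9] proposed that the summary be a set $C$ of points with real weights, such that with probability at least $1-\delta$,

$$|Q(C)-Q(P)|\le\epsilon\, Q(P)+\beta\qquad\text{for all }Q.$$

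Their main result is an efficient construction in fixed dimension. It moves the points to a fine grid around a few centers and perturbs the number of points at each grid location. The additive error then grows with the size of the grid, and hence with $1/\epsilon$. The lower bounds of [9] depend on neither $k$ nor $\epsilon$.

We ask how $\beta$ must grow with these two parameters. Throughout, $d\ge2$ is fixed, hidden constants depend only on $d$, and

$$\theta=\max\Big\{0,\frac{d-3}{d+3}\Big\},\qquad \Lambda=\log_2\frac{2k}{\epsilon\delta}.$$

### 1.1 Our Contributions

1. **Efficient private coresets:** In the plane we obtain $\epsilon=0$ and $\beta=O((\sqrt k+\ln(1/\delta))/\alpha)$, which is optimal up to a constant factor (Theorem 3.3). For $d\ge3$ we obtain $\beta=O(k^{1-1/d}\epsilon^{-(d-3)/2}\Lambda^3/\alpha)$ in time $O((n+k\epsilon^{-d})\log(n/\epsilon))$ (Theorem 3.4). For $d=3$ this also allows $\epsilon=0$, at the price of a factor polylogarithmic in $n$.

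2. **Optimal private coresets:** Our main result (Theorem 4.2) is a private coreset with nonnegative weights and
$$\beta=O\big(k^{1-1/d}\,\epsilon^{-\theta}\,\Lambda^8/\alpha\big).$$
The exponents of $k$ and of $1/\epsilon$ are below one in every dimension. The running time is polynomial if either $k$ or $\epsilon$ is constant.

3. **A matching lower bound:** For $k\ge2d+2$ and large $n$, every private coreset scheme has $\beta=\Omega(k^{1-1/d}\epsilon^{-\theta}/\alpha)$ (Theorem 6.1). This holds regardless of running time, and even with negative weights.

We leave open whether, for $d\ge4$, the optimal error can be reached in time polynomial in both $k$ and $1/\epsilon$. As in the efficient construction of [9], our constants grow at least exponentially with $d$.

**Potential Applications.**

1. **Comparing placements:** A multiplicative error can hide a difference between two placements that grows linearly with the population. Our planar coreset reveals every such difference up to $O(\sqrt k/\alpha)$.

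2. **Clustering:** The coreset of Theorem 4.2 has nonnegative weights. Any algorithm for weighted $k$-median can therefore be run on it, with no further loss of privacy.

### 1.2 Related Work

Ghazi, Kumar and Manurangsi [13] reduced the additive error of [9] to $\mathrm{poly}(k,\log n)/\alpha$ for fixed $\epsilon$ and $d$. The hierarchical decompositions of [5, 7] give a nearly linear dependence on $k$. All of these pay for a net of $\epsilon^{-O(d)}$ points per center. Closest to our planar result, Ghazi et al. [12] obtain additive error $O(\sqrt k/\alpha)$ in the plane for every fixed $\epsilon>0$, independently of $n$, and observe that $\sqrt k$ is tight. We obtain that error with $\epsilon=0$. The hardness results of [11] concern growing dimension.

Fitzsimons [10] and, in polynomial time, Zou [23] recently achieved the square-root rate for general query release under pure privacy. For $k$-median queries this rate gives error $\epsilon n+\tilde O(k/(\alpha\epsilon))$. The design of our Section 5.2, a perturbed input followed by a selection-only form of private multiplicative weights [14], appears in [23]. We need a version that is sensitive to the variance of the queries and that includes a Gaussian factorization mechanism (see [20]), and we prove it in full.

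Several other ingredients are borrowed.

- The pruned tree of Section 3.3 is a variant of those in [5, 12]; see also [16]. Hierarchical interpolation is standard in numerical analysis [22].
- Section 5.1 uses Minty's parametrization [19], in the spirit of Dudley [6], and barycentric spanners [1].
- The exponent $\theta$ corresponds to the rate $m^{-1/2-3/(2d)}$ for approximating zonoids by $m$ segments [3, 17, 21].
- The lower bound combines a packing argument [9, 15] with the Fourier method of discrepancy theory [2, 4].

## 2. DEFINITIONS

The input is a multiset $P$ of $n\ge2$ points in $U=[0,1)^d$. Using the unit ball instead changes only constants. A *query* is a nonempty set $Q$ of at most $k\le n$ points anywhere in $\mathbb R^d$, and $f_Q(x)=\mathrm{dist}(x,Q)$.

For a set $C$ with real weights $w$ we write $C(f)=\sum_c w(c)f(c)$, and $C(S)$ for the weight in a region $S$. Thus $Q(C)=C(f_Q)$. We let $\mathrm{opt}(P,k)=\min_QQ(P)$.

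DEFINITION 2.1 ([9]). *An algorithm $\mathcal A$ is an $(\alpha,\epsilon,\beta,\delta)$-private coreset scheme if it has the following two properties.*

- **Privacy:** *Replacing one point of $P$ changes the probability of any set of outputs by a factor of at most $e^\alpha$.*
- **Utility:** *With probability at least $1-\delta$, all queries satisfy $|Q(\mathcal A(P))-Q(P)|\le\epsilon Q(P)+\beta$.*

We assume $0<\alpha\le1$ and $0<\delta\le1/2$, and $0<\epsilon\le1/2$ unless we say that $\epsilon=0$. In the upper bounds we treat $n$ as a fixed public parameter and prove privacy for adding or removing a point. Halving $\alpha$ then gives Definition 2.1. As in [9], we ignore the precision of real arithmetic.

A *cube of level $j$* is a half-open dyadic subcube $S$ of $U$ with side $2^{-j}$, and $c_S$ is its lowest corner. We set $J=\lceil\log_2n\rceil$ and write $D_yf(x)=f(x+y)-2f(x)+f(x-y)$.

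Although the centers are unrestricted, there are few essentially different queries.

LEMMA 2.2. *Let $0<\eta\le1$. Every query $Q$ can be rounded to a query $\tilde Q$ with $|\tilde Q|\le|Q|$ so that:*

1. *The functions $f_Q-f_Q(0)$ and $f_{\tilde Q}-f_{\tilde Q}(0)$ differ by at most $\eta$ on $[0,1]^d$.*
2. *If $Q$ is at distance at least $1$ from $U$, then $\tilde Q$ is at distance at least $1/2$.*
3. *The rounded queries belong to an explicit list of size $\exp O(\min\{\eta^{-d},\,k\log(2+\eta^{-d}/k)\})$.*

PROOF. Let $R=f_Q(0)$ and write each center as $q=(R+b)\omega$, with $b\ge0$ and $\|\omega\|=1$. Centers with $b>2\sqrt d$ are never nearest to a point of the cube, and we drop them. On the cube, $f_Q-R$ is the minimum of the functions $\psi_q+b$, where $\psi_q(x)=\|x-q\|-\|q\|$.

Let $r=\|q\|$ and $\sigma(r)=r/(1+r)$. The angle $\vartheta$ between $q$ and $q-x$ is $O(1/(1+r))$. The derivative of $\psi_q(x)$ in $r$ has magnitude $1-\cos\vartheta=O(\sigma'(r))$. Its gradient in $\omega$ has norm $r\sin\vartheta=O(1)$. So $\psi_q(x)$ is $O(1)$-Lipschitz in $(\sigma(r),\omega)$.

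For a small constant $c$, round $\sigma(R)$ and each $b$ down to multiples of $c\eta$, and round each $\omega$ to a $c\eta$-net of the sphere. Since $\sigma$ is increasing, concave and 1-Lipschitz, $\sigma(R+b)$ changes by at most $2c\eta$. This gives part 1. Part 2 holds because a rounded center of norm at most $\sqrt d+1$ has moved by $O(c\eta)$.

There are $O(1/\eta)$ rounded values of $R$ and $M=O(\eta^{-d})$ rounded pairs $(b,\omega)$. The list thus has size $O(1/\eta)\cdot\min\{2^M,\binom{M+k}{k}\}$, which gives part 3. □

Appendix A collects the standard tools that we use.

## 3. EFFICIENT PRIVATE CORESETS

**Overview of the Construction.** We add noise to interpolation coefficients rather than to counts. The noise then affects a query only through the second differences of $f_Q$, and these are small at most grid points.

### 3.1 A Coreset for One Cube

Let $S$ be a cube of side $\ell$, and let $G_t$ be the grid of spacing $\ell2^{-t}$ in its closure. For $v\in G_t$ let $\varphi_{t,v}$ be the piecewise multilinear function on $S$ that is $1$ at $v$ and $0$ at the other points of $G_t$. For each $t$ these functions are nonnegative and sum to $1$. Define

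$$I_tf=\sum_{v\in G_t}f(v)\varphi_{t,v},\qquad I_{-1}f\equiv f(c_S),\qquad \Delta_{t,v}f=f(v)-I_{t-1}f(v).$$

Then $I_tf-I_{t-1}f=\sum_v(\Delta_{t,v}f)\,\varphi_{t,v}$. Given a depth $m$ and parameters $\alpha_0,\dots,\alpha_m$, draw independent $Y_{t,v}\sim\mathrm{Lap}(1)$ and put

$$C_S(f)=\sum_{t=0}^m\sum_{v\in G_t}\Big((P\cap S)(\varphi_{t,v})+\frac{Y_{t,v}}{\alpha_t}\Big)\Delta_{t,v}f. \tag{1}$$

This is a linear combination of values of $f$ on $G_m$, so it defines a weighted point set $C_S$. By Fact A.1 it is $(\sum_t\alpha_t)$-private. Without the noise it would equal $\sum_{p\in P\cap S}(I_mf(p)-f(c_S))$.

We bound the noise for several cubes at once. Fix $t$ and a family $\mathcal L$ of $O(k)$ cubes of side $\ell$. Let $h=\ell2^{-t}$, and let $N$ be any number with $N\ge|\mathcal L|2^{td}$. Let $a(Q)$ be the vector of the $O(N)$ values $\Delta_{t,v}f_Q$ over all these cubes, and let $Y$ be the corresponding noise vector.

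LEMMA 3.1. *Every query satisfies $\|a(Q)\|_\infty=O(h)$ and $\|a(Q)\|_1=O(h\,k^{1/d}N^{1-1/d})$.*

PROOF. Write $f=f_Q$. The first bound holds because $f$ is 1-Lipschitz. It implies the second when $t=0$, so let $t\ge1$.

Let $M_if(x)$ be the average of $f(x\pm he_i)$. If $i_1,\dots,i_r$ are the coordinates in which $v$ is off the grid $G_{t-1}$, then

$$\Delta_{t,v}f=(1-M_{i_1}\cdots M_{i_r})f(v)=\sum_{s=1}^rM_{i_1}\cdots M_{i_{s-1}}(1-M_{i_s})f(v).$$

Also $(1-M_i)f=-\frac12D_{he_i}f$. It therefore suffices to bound, for each $i$, the sum of $|D_{he_i}f(v)|$ over the grid points that are interior in direction $i$.

Along one grid line of one cube, the signed second differences telescope to a number of magnitude at most $2h$. Their absolute values thus sum to at most $2h$ plus twice the sum of their positive parts. There are $O(|\mathcal L|2^{t(d-1)})=O(k^{1/d}N^{1-1/d})$ lines, so only the positive parts remain to be bounded.

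Using the center nearest to $v$ and the parallelogram law,

$$D_{he_i}f(v)\le2\sqrt{f(v)^2+h^2}-2f(v)\le\min\Big\{2h,\frac{h^2}{f(v)}\Big\}\le\frac{4h}{1+2f(v)/h}.$$

At most $k(1+2r)^d$ points of $h\mathbb Z^d$ have $f(v)\le rh$. Hence the $s$-th largest value of the right side is at most $4h(k/s)^{1/d}$. A lattice point lies in at most $2^d$ closed cubes. Summing over $s=O(N)$ proves the lemma. □

LEMMA 3.2. *Let $W=\sup_Q|\langle Y,a(Q)\rangle|$ and $z\ge1$. With probability at least $1-e^{-z}$ we have $W=O(h(N+z))$. If $N\ge k$, then with the same probability*

$$W=O\Big(h\sqrt{k^{1/d}N^{1-1/d}(H+z)}+h(H+z)\Big),\quad\text{where } H=k\log\Big(2+\frac1k\Big(\frac N{hk}\Big)^d\Big).$$

PROOF. The first bound follows from $\|Y\|_1=O(N+z)$. For the second, round the queries with $\eta=hk/N$. Since $\Delta_{t,v}$ vanishes on constants, rounding changes $\langle Y,a(Q)\rangle$ by at most $2\eta\|Y\|_1=O(h(k+z))$. Now apply Fact A.2 to each of the $e^{O(H)}$ rounded queries, using Lemma 3.1 and $\|a\|_2^2\le\|a\|_1\|a\|_\infty$. □

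### 3.2 Points in the Plane

Let $d=2$ and $t_0=\lceil\frac12\log_2k\rceil$. We output $C(f)=nf(0)+C_U(f)$, with depth $m=J$ and

$$\alpha_t=\frac{\alpha}{20}\big(2^{-t/4}+2^{-|t-t_0|/4}\big).$$

THEOREM 3.3. *This is an $(\alpha,0,\beta,\delta)$-private coreset scheme with $\beta=O((\sqrt k+\ln(1/\delta))/\alpha)$. It runs in time $O(n^2)$.*

PROOF. Privacy follows from $\sum_t\alpha_t\le\alpha$. The grids have $O(n^2)$ points, which gives the running time. The interpolation error is at most $\sqrt2\,n2^{-J}\le\sqrt2$.

Apply Lemma 3.2 to each $t$, with $\mathcal L=\{U\}$, $N=4^t$ and $z_t=\ln(1/\delta)+2+|t-t_0|$. The failure probabilities sum to less than $\delta$.

For $t<t_0$ the noise is $O(2^t+2^{-t}z_t)/\alpha_t$. Bound the first term using $\alpha_t\ge\alpha2^{-(t_0-t)/4}/20$, and the second using $\alpha_t\ge\alpha2^{-t/4}/20$. The sum is $O((\sqrt k+\ln(1/\delta))/\alpha)$.

For $t=t_0+i$ we have $N=\Theta(k4^i)$, $h=\Theta(2^{-i}/\sqrt k)$ and $H=O(k(i+1))$. Therefore

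$$W=O\big(2^{-i/2}((i+1)\sqrt k+z_t)\big).$$

Dividing by $\alpha_t\ge\alpha2^{-i/4}/20$ and summing over $i$ gives the same bound. □

### 3.3 Points in $\mathbb R^d$

For $d\ge3$ we first decide where to place the grids. Initially only $U$ is *active*. For $j=0,\dots,J$, each active cube $S$ of level $j$ receives a noisy count

$$n^*_S=P(S)+Y_S,\qquad Y_S\sim\mathrm{Lap}(4(j+1)^2/\alpha).$$

If $j<J$, we split the $3^dk$ cubes with the largest noisy counts (or all of them, if there are fewer) and make their children active. Active cubes that are not split are *leaves*.

Each leaf receives the coreset (1), with $m=\lceil\log_2(2\sqrt d/\epsilon)\rceil$ and $\alpha_t=\alpha/(2m+2)$. Writing $S'$ for the parent of $S$, we output

$$C(f)=nf(0)+\sum_{\text{active }S\ne U}n^*_S\big(f(c_S)-f(c_{S'})\big)+\sum_{\text{leaves }S}C_S(f).$$

THEOREM 3.4. *The algorithm is $\alpha$-private and runs in time $O((n+k\epsilon^{-d})\log(n/\epsilon))$. With probability at least $1-\delta$, all queries satisfy*

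$$|Q(C)-Q(P)|\le\epsilon\cdot\mathrm{opt}(P,k)+O\big(k^{1-1/d}\epsilon^{-(d-3)/2}\Lambda^3/\alpha\big).$$

PROOF. A point affects one count per level and one leaf, so each of the two stages is $\alpha/2$-private. Each level has at most $6^dk$ active cubes, which gives the running time.

If the noise terms are deleted, $C(f)$ telescopes to $\sum_pI_mf(p)$, where each $p$ is interpolated in its own leaf. So there are three sources of error.

**Noise in the counts.** This contributes $O(E)$, where $E=\sum_S\mathrm{side}(S)|Y_S|$. By Fact A.2, with probability at least $1-\delta/2$,

$$E=O\Big(\frac1\alpha\sum_j2^{-j}(j+1)^2\big(\min\{2^{jd},k\}+\Lambda+j\big)\Big)=O(k^{1-1/d}\Lambda^2/\alpha).$$

**Interpolation.** Let $Q^*$ be an optimal query and let $j<J$. The points at distance less than $2^{-j}$ from $Q^*$ lie in at most $3^dk$ cubes of level $j$. The split cubes contain at least as many points as any $3^dk$ active cubes of that level, up to the sum of $|Y_S|$ over the level. So the leaves of level $j$ contain at most

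$$|\{p:f_{Q^*}(p)\ge2^{-j}\}|+\sum_{S\text{ of level }j}|Y_S|$$

points. Multiply by $2^{-j}$ and sum over $j$. If $\ell(p)$ is the side of the leaf of $p$, we get $\sum_p\ell(p)\le2\,\mathrm{opt}(P,k)+E+1$, where the $1$ accounts for level $J$. The interpolation error is at most $\sqrt d\,2^{-m}\le\epsilon/2$ times this sum.

**Noise in the leaves.** Condition on the tree. Every leaf has side at most $k^{-1/d}$. Apply Lemma 3.2 to the leaves of level $j$ and to each $t\le m$, with $N=6^dk2^{td}$. We can take $z=O(\Lambda+j)$ so that the failure probabilities sum to at most $\delta/2$. Then $H+z=O(k(\Lambda+j))$, and

$$W=O\big(2^{-j}k(\Lambda+j)2^{t(d-3)/2}\big).$$

Divide by $\alpha_t$, and sum over $t\le m$ and over $j$ with $2^{-j}\le k^{-1/d}$. This gives the stated bound. □

Taking $\epsilon=1/n$ and using $\mathrm{opt}(P,k)=O(n)$, we obtain:

COROLLARY 3.5. *For $d=3$ there is a polynomial-time $(\alpha,0,\beta,\delta)$-private coreset scheme with $\beta=O(k^{2/3}\log^3(n/\delta)/\alpha)$.*

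## 4. OPTIMAL PRIVATE CORESETS

For $d\ge4$ the grids above have too many points. We replace them by a subroutine for convex functions that adapts its cells to the data.

Call a function $u$ on $[0,1]^d$ *tame* if it is convex, $|u|\le3d$, and it comes with a subgradient $\nabla u(x)$ of norm at most $3d$ at each point. Let $X=U\cap\epsilon\mathbb Z^d$. The following theorem is proved in Section 5.

THEOREM 4.1. *Let $F$ be a finite family of at least three tame functions. Put $H=\ln|F|$ and $L=\ln(3H|X|/\delta)$. There is an $\alpha$-private algorithm that takes a multiset $P$ of any size in $X$ and outputs numbers $\hat u$ such that, with probability at least $1-\delta$,*

$$|\hat u-P(u)|\le c_1\epsilon|P|+O\big(H^{1-1/d}\epsilon^{-\theta}L^3/\alpha\big)\qquad\text{for all }u\in F.$$

*Here $c_1$ depends only on $d$. The running time is polynomial in $|P|$, $|F|$, $1/\epsilon$ and $\ln(1/\delta)$.*

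**Overview of the Construction.** On a cube that is far from all centers, $f_Q$ is a quadratic minus a convex function. We apply Theorem 4.1 in every dyadic cube, and then look for one weighted set that agrees with all the answers.

### 4.1 The Construction

We may assume $c_1\epsilon\le1/2$. For a query $Q$ at distance at least $1/2$ from $U$, let

$$u_Q(x)=\|x\|^2-f_Q(x)+f_Q(0).$$

This function is tame, because $\|x\|^2-\|x-q\|$ has a positive semidefinite Hessian wherever $\|x-q\|\ge1/2$.

Let $\mathcal K=\{1,2,4,\dots,2^{\lceil\log_2k\rceil}\}$. For $\kappa\in\mathcal K$, take the list of Lemma 2.2 with $\eta=\epsilon$ and $\kappa$ centers. Let $F_\kappa$ consist of $1$, $\|x\|^2$, and the functions $u_{\tilde Q}$ for the listed queries at distance at least $1/2$ from $U$. Then

$$\ln|F_\kappa|=O(\min\{\kappa\log(1/\epsilon),\ \epsilon^{-d}\}).$$

For $x$ in a cube $S$ of level $j$, let $\tau_S(x)$ be a point of $X$ nearest to $2^j(x-c_S)$. We regard $u\circ\tau_S$ as zero outside $S$. The algorithm is as follows.

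1. Move each point of $P$ to the lowest corner of its cube of level $J$. This changes every cost by at most $\sqrt d$, and we keep the name $P$.

2. For each cube $S$ of level $j\le J$ and each $\kappa\in\mathcal K$, run Theorem 4.1 on $\tau_S(P\cap S)$ and $F_\kappa$. Use privacy parameter $\alpha/(2|\mathcal K|(j+1)^2)$ and failure probability $\delta2^{-(d+1)(j+1)}/|\mathcal K|$. Call the answers $\hat u_{S,\kappa}$. Their error bound is $c_1\epsilon P(S)+B_{j,\kappa}$, where
$$B_{j,\kappa}=O\big(\kappa^{1-1/d}\epsilon^{-\theta}(\Lambda+j)^7/\alpha\big).$$

3. By linear programming, find nonnegative weights $C$ on the corners used in step 1, of total weight $n$, such that for all $S$, $\kappa$ and $u\in F_\kappa$,
$$|\hat u_{S,\kappa}-C(u\circ\tau_S)|\le c_1\epsilon\,C(S)+B_{j,\kappa}. \tag{2}$$
There is one variable for every cube of level $J$, whether or not it meets $P$. Output $C$, or the empty set if there is no solution.

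### 4.2 Analysis

THEOREM 4.2. *For every fixed $d\ge2$ there is an $(\alpha,\epsilon,\beta,\delta)$-private coreset scheme for $k$-median with nonnegative weights and*

$$\beta=O\big(k^{1-1/d}\epsilon^{-\theta}\Lambda^8/\alpha\big).$$

*Its running time is polynomial in $n$, $\ln(1/\delta)$ and $\exp(\min\{k\log(1/\epsilon),\epsilon^{-d}\})$.*

PROOF. A point affects $|\mathcal K|$ runs per level, and step 3 uses only the outputs of the runs. So the scheme is $\alpha$-private. There are $O(n^d)$ cubes, which gives the running time.

With probability at least $1-\delta$ all runs succeed, and then $P$ itself solves the linear program. Let $C$ be any solution. Comparing (2) for $C$ and for $P$ with $u=1$ gives $C(S)\le3P(S)+4B_{j,\kappa}$. Consequently,

$$|C(u\circ\tau_S)-P(u\circ\tau_S)|=O(\epsilon P(S)+B_{j,\kappa})\qquad\text{for all }u\in F_\kappa. \tag{3}$$

Fix a query $Q$. Call a cube *far* if its distance from $Q$ is at least its side. We partition $U$, in the manner of a Whitney decomposition, into the maximal far cubes of level at most $J$ and the remaining cubes of level $J$. On the remaining cubes $f_Q=O(1/n)$, so they contribute $O(1)$ to both $Q(P)$ and $Q(C)$.

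**The error in one far cube.** Let $S$ be a maximal far cube of side $\ell=2^{-j}$. Let $Q_S$ be the set of centers that are nearest to some point of $S$, and choose $\kappa\in\mathcal K$ with $|Q_S|\le\kappa<2|Q_S|$. Rounding the query $(Q_S-c_S)/\ell$ gives a function $u\in F_\kappa$ with

$$f_Q(x)=f_Q(c_S)+\ell\big(\|\tau_S(x)\|^2-u(\tau_S(x))\big)\pm O(\epsilon\ell)\qquad\text{for }x\in S.$$

If $S=U$, the constant term causes no error, since $C(U)=P(U)$. Otherwise the parent of $S$ is not far, so $f_Q=O(\ell)$ on $S$. In both cases (3) bounds the error on $S$ by $O(\epsilon\ell P(S)+\ell B_{j,\kappa})$.

**Summing over the far cubes.** Since $f_Q\ge\ell$ on $S$, the terms $\epsilon\ell P(S)$ sum to at most $\epsilon Q(P)$.

For $j\ge1$ the centers of $Q_S$ lie within $O(\ell)$ of $S$. So at every level the maximal far cubes satisfy $\sum_S|Q_S|=O(k)$, and there are $O(\min\{2^{jd},k\})$ of them. By Hölder's inequality,

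$$\sum_{S\text{ of level }j}2^{-j}|Q_S|^{1-1/d}=O\big(k^{1-1/d}\min\{1,\,2^{-j}k^{1/d}\}\big).$$

Multiplying by $\epsilon^{-\theta}(\Lambda+j)^7/\alpha$ and summing over $j$ gives the stated $\beta$. Finally, we divide $\epsilon$ by a constant. □

## 5. PRIVATE SUMS OF CONVEX FUNCTIONS

To prove Theorem 4.1 we split each function into two parts. One is an inner product of short vectors and can be released with Gaussian noise. The other has small variance and is controlled by multiplicative weights.

### 5.1 Splitting the Functions

LEMMA 5.1. *Let $0<h\le1$, and let $\nu,\mu$ be probability distributions on $X$. In time polynomial in $|F|$, $|X|$ and $1/h$ one can deterministically compute vectors $\phi(x)$ and $a(u)$ such that, with $r_u(x)=u(x)-\langle a(u),\phi(x)\rangle$, all $x\in X$ and $u\in F$ satisfy:*

1. *$\|\phi(x)\|\le1$ and $\|a(u)\|=O(\log(2/h)\cdot\max\{1,h^{(3-d)/2}\})$.*
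2. *$|r_u(x)|\le c_0h$ and $\nu(r_u)=0$, and both $\nu(r_u^2)$ and $\mu(r_u^2)$ are at most $c_0^2h^3$.*

*Here $c_0$ depends only on $d$.*

PROOF. We first obtain such bounds on average over an arbitrary distribution $w$ on $F$.

**Cells.** Let $M(x)=x+\mathbb E_{u\sim w}\nabla u(x)$ and $m=\lceil\log_2(1/h)\rceil$. For $0\le i\le m$, the *cells of level $i$* are the nonempty preimages in $X$, under $M$, of the dyadic cubes of side $2^{-i}$ in $\mathbb R^d$. These partitions are nested. Since $M$ is bounded, level $i$ has $O(2^{id})$ cells.

Let $B_u(x,y)=\langle\nabla u(x)-\nabla u(y),x-y\rangle$, which is nonnegative by convexity. If $x$ and $y$ share a cell of level $i$, then

$$\|x-y\|^2+\mathbb E_wB_u(x,y)=\langle M(x)-M(y),x-y\rangle\le\sqrt d\,2^{-i}\|x-y\|.$$

So $\|x-y\|=O(2^{-i})$ and $\mathbb E_wB_u(x,y)=O(4^{-i})$. It follows that

$$B_u(x,y)=O(2^{-i})\ \text{ for every }u,\qquad\mathbb E_wB_u(x,y)^2=O(8^{-i}). \tag{4}$$

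**Interpolation.** In each cell choose at most $d+1$ points that form a simplex of maximum volume in the affine hull of the cell. Every $x$ in the cell is an affine combination $\sum_v\lambda_v(x)v$ of these vertices. Here $|\lambda_v(x)|\le1$, because exchanging $v$ for $x$ multiplies the volume by $|\lambda_v(x)|$.

Using the cell of level $i$ that contains $x$, put $A_iu(x)=\sum_v\lambda_v(x)u(v)$. Let $A_{-1}u=0$. For $i\ge0$,

$$A_iu(x)-u(x)=\sum_v\lambda_v(x)\big[u(v)-u(x)-\langle\nabla u(x),v-x\rangle\big].$$

Each bracket lies in $[0,B_u(x,v)]$. Hence $|u(x)-A_iu(x)|$ obeys both bounds in (4).

On a cell of level $i$ the function $A_{i-1}u$ is affine, so $A_i$ reproduces it. Therefore

$$A_mu(x)=\sum_{i=0}^m\sum_v\lambda_v(x)\,(u-A_{i-1}u)(v)=\langle a^w(u),\phi^w(x)\rangle.$$

The two vectors have one coordinate for each vertex $v$ of each cell of each level $i$. The entry of $a^w(u)$ is $(u-A_{i-1}u)(v)$. The entry of $\phi^w(x)$ is $\lambda_v(x)$ if $x$ is in the cell, and $0$ otherwise. Put $\Gamma=(m+1)\max\{1,h^{3-d}\}$ and $r_u^w=u-A_mu$. We have shown that

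$$\|\phi^w(x)\|^2=O(m+1),\qquad\mathbb E_w\|a^w(u)\|^2=\sum_{i\le m}O(2^{id}8^{-i})=O(\Gamma),$$

$$|r^w_u(x)|=O(h),\qquad\mathbb E_w\,r^w_u(x)^2=O(h^3).$$

**From the average to every function.** Define

$$\mathrm{loss}(w,u)=\frac{\|a^w(u)\|^2}{\Gamma}+\frac{(\nu+\mu)((r_u^w)^2)}{h^3}.$$

Its mean over $u\sim w$ is $O(1)$, and it is always at most some $\rho=\mathrm{poly}(1/h)$. Let $w_s(u)\propto\exp(\sum_{s'<s}\mathrm{loss}(w_{s'},u)/\rho)$ for $s=1,\dots,R$, where $R=\lceil\rho\ln|F|\rceil$. By Fact A.4, every $u$ has average loss $O(1)$ over $w_1,\dots,w_R$.

Concatenate the vectors $a^{w_s}(u)/\sqrt R$, and likewise the vectors $\phi^{w_s}(x)/\sqrt R$. The new residual $r_u$ is the average of the $r_u^{w_s}$. Thus $\|a(u)\|^2=O(\Gamma)$ and $|r_u|=O(h)$, and Jensen's inequality gives $(\nu+\mu)(r_u^2)=O(h^3)$.

To center the residual, append the coordinate $1$ to $\phi(x)$ and the coordinate $\nu(r_u)$ to $a(u)$. This changes the bounds by constant factors. Finally, divide $\phi$ and multiply $a$ by $\Theta(\sqrt{m+1})$. □

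### 5.2 The Algorithm

Set

$$h=H^{-1/d}\epsilon^{(1-\theta)/3},\quad s=\min\Big\{1,\frac{\epsilon}{h^2}\Big\},\quad T=\Big\lceil\frac L{s^2h}\Big\rceil,\quad\alpha'=\frac\alpha{36L},\quad\gamma=\frac{\delta}{3|X|}.$$

1. Independently for each $x\in X$, draw a bit $b_x$ that is $1$ with probability $\gamma$, and draw $Y_x\sim\mathrm{Lap}(1)$. Put $y_x=\alpha'P(\{x\})+b_xY_x$. These values are kept secret.

2. For $t=1,\dots,T$:

   (a) Let $\nu_t\propto\exp(\sum_{t'<t}g_{t'})$ and $\mu_t\propto\exp(\sum_{t'<t}g_{t'}^2)$. Apply Lemma 5.1 to these distributions to obtain $\phi_t$, $a_t$ and $r_{t,u}$.

   (b) Among the $2|F|$ candidates $g=\pm s\,r_{t,u}/(c_0h)$, select $g_t$ with probability proportional to
   $$\exp\Big(\sum_x\big(y_xg(x)-b_xg(x)^2\big)\Big).$$

   (c) Compute $Z_t=T^{-1/2}\sum_xy_x\phi_t(x)+\mathcal N(0,I)$.

3. Output $\hat u=\frac1{\alpha'\sqrt T}\sum_t\langle a_t(u),Z_t\rangle$ for each $u\in F$.

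Every candidate in round $t$ satisfies $|g|\le1$, $\nu_t(g)=0$, $\nu_t(g^2)\le s^2h$ and $\mu_t(g^2)\le s^2h$. Also $Ts^2h\le2L$. Apply Fact A.4 to the functions $g_t$ and to the functions $g_t^2$. For *every* sequence of selections and every $x$, it gives

$$\sum_tg_t(x)\le3L,\qquad\sum_tg_t(x)^2\le5L. \tag{5}$$

### 5.3 Analysis

CLAIM 5.2. *The algorithm is $\alpha$-private.*

PROOF. Suppose that a point is added at $x$, and condition on $(b_{x'},y_{x'})$ for all $x'\ne x$. Fix a transcript, that is, all selections and all vectors $Z_t$. Let $p_b(y)$ be its density when $(b_x,y_x)=(b,y)$. The actual density of the transcript is $p(\alpha'P(\{x\}))$, where

$$p=(1-\gamma)p_0+\gamma\bar p,\qquad\bar p(y)=\tfrac12\int p_1(y+\xi)e^{-|\xi|}d\xi.$$

It suffices to prove $|p'|\le36Lp$. Note that $|\bar p'|\le\bar p$.

Fix $y$ and let $\zeta=(\ln p_0)'(y)$. We first show that

$$p_1(y+\xi)\ge p_0(y)\exp(\xi\zeta-5L-1/8)\qquad\text{for }|\xi|\le1/2. \tag{6}$$

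Let $\mathbb E_t$ denote expectation over the selection in round $t$ under $(0,y)$, given the earlier selections. Passing to $(1,y+\xi)$ multiplies the probability of $g_t$ by

$$\frac{\exp(\xi g_t(x)-g_t(x)^2)}{\mathbb E_t\exp(\xi g(x)-g(x)^2)}.$$

Since $e^{z-z^2}\le1+z$ for $|z|\le1/2$, the denominator is at most $1+\xi\,\mathbb E_tg(x)\le\exp(\xi\,\mathbb E_tg(x))$. The logarithm of the factor is therefore at least

$$\xi\big(g_t(x)-\mathbb E_tg(x)\big)-g_t(x)^2.$$

The coefficient of $\xi$ is exactly the contribution of this selection to $\zeta$. Similarly, the log-density of $Z_t$ changes by $\xi$ times its contribution to $\zeta$, minus $\xi^2\|\phi_t(x)\|^2/(2T)$. Summing over $t$ and using (5) proves (6).

Integrate (6) over those $\xi$ with $1/4\le|\xi|\le1/2$ that have the sign of $\zeta$. Since $\gamma\ge e^{-L}$ and $L\ge1$,

$$\gamma\bar p(y)\ge p_0(y)\,e^{|\zeta|/4-6L-3}\ge p_0(y)\,e^{(|\zeta|-36L)/4}.$$

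Using $z\le4e^{z/4}$ with $z=|\zeta|-36L$, we get $|p_0'|=|\zeta|p_0\le36Lp_0+4\gamma\bar p$. Hence

$$|p'|\le36L(1-\gamma)p_0+5\gamma\bar p\le36Lp.\qquad\square$$

PROOF OF THEOREM 4.1. Privacy is Claim 5.2. The running time follows from Lemma 5.1 and the value of $T$. Note that $\ln T$ and $\log(2/h)$ are $O(L)$.

With probability at least $1-\delta/3$ all bits $b_x$ are zero, and we condition on this event. Then

$$\hat u-P(u)=-\frac1T\sum_tP(r_{t,u})+\mathcal G_u.$$

Given the selections, $\mathcal G_u$ is a centered Gaussian with standard deviation at most $\max_t\|a_t(u)\|/\alpha'$.

**Bounding the residuals.** By Fact A.3, with probability at least $1-\delta/3$, every candidate $g$ in every round satisfies

$$P(g)\le P(g_t)+\ln(6|F|T/\delta)/\alpha'.$$

By (5), $\sum_tP(g_t)\le3L|P|$. So for every $u$,

$$\frac1T\sum_t|P(r_{t,u})|\le\frac{c_0h}s\Big(\frac{3L|P|}T+O\Big(\frac{HL^2}\alpha\Big)\Big)\le3c_0sh^2|P|+O\Big(\frac hs\cdot\frac{HL^2}\alpha\Big).$$

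This is within the required bound, because $sh^2\le\epsilon$ and $h/s=\max\{h,h^3/\epsilon\}\le H^{-1/d}\epsilon^{-\theta}$.

**Bounding the Gaussian noise.** With probability at least $1-\delta/3$, every $u$ satisfies

$$|\mathcal G_u|=O\big(\sqrt H\,\max\{1,h^{(3-d)/2}\}\,L^3/\alpha\big).$$

For $d=2$ we have $\sqrt H=H^{1-1/d}$. For $d\ge3$ we have $h=H^{-1/d}\epsilon^{2/(d+3)}$, so

$$\sqrt H\,h^{(3-d)/2}=H^{1-3/(2d)}\epsilon^{-\theta}\le H^{1-1/d}\epsilon^{-\theta}.\qquad\square$$

## 6. A MATCHING LOWER BOUND ON THE ADDITIVE ERROR

THEOREM 6.1. *For each $d\ge2$ there is a constant $c$ with the following property. If $k\ge2d+2$ and $n\ge c\,k\,\epsilon^{-1-\theta}/\alpha$, then every $(\alpha,\epsilon,\beta,1/2)$-private coreset scheme for $k$-median has*

$$\beta=\Omega\big(k^{1-1/d}\epsilon^{-\theta}/\alpha\big).$$

The hard inputs have the following form. Take a point $o$ and $N$ groups of $R=2^{10}$ *sites* each, all distinct. Let $\omega=\lceil1/\alpha\rceil$ and suppose $n\ge\omega N$. For $\sigma\in[R]^N$, the set $P_\sigma$ has $\omega$ points at site $\sigma_i$ of each group $i$, and all its other points at $o$.

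CLAIM 6.2. *If such a scheme exists, then some $\sigma$ and $\sigma'$ differ in at least $N/2$ positions and satisfy, for all queries,*

$$|Q(P_\sigma)-Q(P_{\sigma'})|\le\epsilon\big(Q(P_\sigma)+Q(P_{\sigma'})\big)+2\beta. \tag{7}$$

PROOF. At most $2^NR^{N/2}$ words differ from a given word in fewer than $N/2$ positions. So we can greedily choose $16^N$ words at mutual distance at least $N/2$.

Any two of our inputs differ in at most $\omega N\le2N/\alpha$ points. On one fixed such input, the output is therefore accurate for $P_\sigma$ with probability at least $e^{-2N}/2$, for each $\sigma$. Since $16^Ne^{-2N}/2>1$, some output is accurate for two of the chosen words. This gives (7). □

We next show that a constant number of centers can detect any signed pattern on a grid.

LEMMA 6.3. *Let $d\ge4$, and let $v$ assign real weights to $\{0,\frac1m,\dots,\frac{m-1}m\}^d$. There are nonempty sets $A'$ and $A''$, each of at most $2d+1$ points of norm $O(1)$, with*

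$$v(f_{A'})-v(f_{A''})=\Omega(m^{-3/2}\|v\|_2).$$

PROOF. Let $A=\{\pm2e_1,\dots,\pm2e_d\}$ and $g=f_A-f_{A\cup\{0\}}$. This function is even and Lipschitz, and it vanishes outside $[-1,1]^d$.

**Second differences of $g$.** We claim that

$$\|D_{te_i}g\|_{L^2}^2=\Theta(t^3)\qquad\text{for }0<t\le1/2. \tag{8}$$

Off finitely many hyperplanes, which we take to include the coordinate hyperplanes, $g$ is smooth with Hessian $O(1/\|x\|)$. So $|D_{te_i}g(x)|$ is $O(t)$ within distance $2t$ of these hyperplanes, and $O(t^2/\|x\|)$ elsewhere. Integrating over the bounded support gives the upper bound.

For the lower bound, let $1\le x_i\le1+t/2$ and let the other coordinates lie in $[-1/2,1/2]$. Then $g(x)=g(x+te_i)=0$, while $z=x-te_i$ has $g(z)=\|z-2e_i\|-\|z\|=\Omega(t)$. These points $x$ have volume $t/2$.

**The spectrum of $g$.** By Plancherel's theorem, the left side of (8) equals

$$\int16\sin^4(\pi t\xi_i)\,|\hat g(\xi)|^2d\xi.$$

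For $r\ge1$, take $t=1/(8r)$ and sum over $i$. This shows that the integral of $|\hat g|^2$ over $r\le\|\xi\|\le2r$ is $O(r^{-3})$. For $r<1$ the same bound holds because $g\in L^2$.

Now let $0<a<1$ and sum over dyadic shells. The frequencies with $\|\xi\|<a/t$ contribute $O(at^3)$ to (8), and those with $\|\xi\|>1/(at)$ contribute $O(a^3t^3)$. So for a small constant $a$,

$$\int_{ar\le\|\xi\|\le r/a}|\hat g(\xi)|^2d\xi=\Omega(r^{-3})\qquad\text{for all }r\ge2. \tag{9}$$

**Averaging.** Choose a uniformly random rotation $\Phi$ and a uniform $\lambda\in[a,1/a]$, and put $g_*(x)=\lambda g(\Phi x/\lambda)$. Then $\hat g_*(\xi)=\lambda^{d+1}\hat g(\lambda\Phi\xi)$. For $\|\xi\|=r\ge2$, the point $\lambda\Phi\xi$ has density $\Omega(r^{-d})$ on the annulus in (9). Hence $\mathbb E|\hat g_*(\xi)|^2=\Omega(r^{-d-3})$.

Let $V(y)=\sum_xv(x)g_*(x-y)$ and $\hat v(\xi)=\sum_xv(x)e^{-2\pi i\langle\xi,x\rangle}$. By orthogonality, the integral of $|\hat v|^2$ over $[m,2m]^d$ is $m^d\|v\|_2^2$. Therefore

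$$\mathbb E\|V\|_{L^2}^2\ge\int_{[m,2m]^d}|\hat v|^2\,\mathbb E|\hat g_*|^2=\Omega(m^{-3}\|v\|_2^2).$$

The function $V$ is supported in a ball of radius $O(1)$. So some $\Phi$, $\lambda$ and $y$ in this ball give $|V(y)|=\Omega(m^{-3/2}\|v\|_2)$. The required sets are $y+\lambda\Phi^{-1}A$ and its union with $\{y\}$, in the appropriate order. □

PROOF OF THEOREM 6.1. First take $N=k-1$, and place $o$ and the sites at mutual distance $\Omega(k^{-1/d})$. Take $\sigma,\sigma'$ from Claim 6.2, and let $Q$ consist of $o$ and the sites of $\sigma$. Then $Q(P_\sigma)=0$ and $Q(P_{\sigma'})=\Omega(\omega k^{1-1/d})$. By (7), $\beta=\Omega(k^{1-1/d}/\alpha)$. This proves the theorem when $d\le3$, and when $\epsilon$ exceeds a constant.

Now let $d\ge4$ and let $\epsilon$ be small. Let $m$ be a multiple of $R$ and put $K=\lfloor(k-1)/(2d+1)\rfloor$. The sites form $K$ copies of the grid of Lemma 6.3, each scaled by $\rho=\Theta(k^{-1/d})$. The copies and $o$ are separated by a large constant times $\rho$. Divide the sites arbitrarily into $N=Km^d/R$ groups.

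Take $\sigma,\sigma'$ from Claim 6.2, and let $v_i$ be the restriction of $(P_\sigma-P_{\sigma'})/\omega$ to copy $i$. Together these vectors have at least $N$ entries $\pm1$, and each has norm at most $m^{d/2}$. Hence $\sum_i\|v_i\|_2\ge Nm^{-d/2}$.

Apply Lemma 6.3 in each copy. Let $Q'$ consist of $o$ and all the sets $A'$, and let $Q''$ consist of $o$ and all the sets $A''$. Each has at most $k$ points. By the separation, every site is served by a center of its own copy, at distance $O(\rho)$. So both queries cost $O(\omega\rho N)$ on both inputs. Adding (7) for $Q'$ and $Q''$ gives

$$\Omega\big(\omega\rho N\,m^{-(d+3)/2}\big)\le O(\epsilon\,\omega\rho N)+4\beta.$$

Choose $m=\Theta(\epsilon^{-2/(d+3)})$ so that the left side is at least twice the first term on the right. Then $N=\Theta(k\epsilon^{-1-\theta})$, so $n\ge\omega N$ as required. We conclude that

$$\beta=\Omega(\epsilon\,\omega\rho N)=\Omega(k^{1-1/d}\epsilon^{-\theta}/\alpha).\qquad\square$$

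A scheme with no multiplicative error is a scheme for every $\epsilon$. Taking the smallest $\epsilon$ that Theorem 6.1 allows, we obtain:

COROLLARY 6.4. *Let $d\ge4$ and $k\ge2d+2$, and let $\alpha n/k$ exceed a large constant. Every $(\alpha,0,\beta,1/2)$-private coreset scheme has*

$$\beta=\Omega\Big(\frac{k^{1-1/d}}{\alpha}\Big(\frac{\alpha n}{k}\Big)^{(d-3)/(2d)}\Big).$$

For large $n$, Claim 2.4 of [9] gives $\beta=\Omega(\ln(1/\delta)/\alpha)$ for every private coreset scheme on a domain of constant diameter. Together with Theorem 6.1, this shows that Theorem 3.3 is optimal up to a constant factor.

## 7. REFERENCES

[1] B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.

[2] J. Beck and W. Chen. *Irregularities of Distribution*. Cambridge University Press, 1987.

[3] J. Bourgain, J. Lindenstrauss, and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 162, 1989.

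[4] L. Brandolini, L. Colzani, and G. Travaglini. Irregularities of distribution for bounded sets and half-spaces. *Mathematika*, 69, 2023.

[5] A. Chang, B. Ghazi, R. Kumar, and P. Manurangsi. Locally private k-means in one round. *ICML*, 2021.

[6] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 10, 1974.

[7] M. Dupré la Tour, M. Henzinger, and D. Saulpic. Making old things new: a unified algorithm for differentially private clustering. *ICML*, 2024.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[9] D. Feldman, A. Fiat, H. Kaplan, and K. Nissim. Private coresets. *STOC*, 2009.

[10] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[11] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, and P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

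[12] B. Ghazi, J. He, K. Kohlhoff, R. Kumar, P. Manurangsi, V. Navalpakkam, and N. Valliappan. Differentially private heatmaps. arXiv:2211.13454, 2022.

[13] B. Ghazi, R. Kumar, and P. Manurangsi. Differentially private clustering: tight approximation ratios. *NeurIPS*, 2020.

[14] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[15] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[16] Y. He, R. Vershynin, and Y. Zhu. Algorithmically effective differentially private synthetic data. *COLT*, 2023.

[17] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 177, 1996.

[18] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[19] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29, 1962.

[20] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.

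[21] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

[22] H. Yserentant. On the multi-level splitting of finite element spaces. *Numer. Math.*, 49, 1986.

[23] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

## APPENDIX

## A. STANDARD TOOLS

**Privacy.** The distribution $\mathrm{Lap}(\lambda)$ has density $e^{-|y|/\lambda}/(2\lambda)$.

FACT A.1 ([8]; see also [9, Appendix A]). *If one point changes a vector by at most $1$ in $\ell_1$ norm, then adding independent $\mathrm{Lap}(1/\alpha)$ noise to its coordinates is $\alpha$-private. Privacy parameters add under adaptive composition and are preserved by post-processing. Changing $r$ points changes the output probabilities of an $\alpha$-private algorithm by a factor of at most $e^{r\alpha}$.*

**Tail Bounds.**

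FACT A.2 (Bernstein's inequality). *Let $Y$ consist of $N$ independent $\mathrm{Lap}(1)$ variables, let $a\in\mathbb R^N$, and let $z\ge1$. With probability at least $1-e^{-z}$,*

$$\|Y\|_1=O(N+z)\qquad\text{and}\qquad|\langle Y,a\rangle|=O(\sqrt z\,\|a\|_2+z\|a\|_\infty).$$

FACT A.3 ([18]). *Select one of $M$ items with probability proportional to the exponential of its score. With probability at least $1-\delta$, the selected score is within $\ln(M/\delta)$ of the maximum.*

**Multiplicative Weights.**

FACT A.4. *Let $g_1,\dots,g_T$ map a finite set $X$ to $[-1,1]$, and let $\nu_t\propto\exp(\sum_{t'<t}g_{t'})$. Then every $x\in X$ satisfies*

$$\sum_tg_t(x)\le\ln|X|+\sum_t\nu_t(g_t+g_t^2).$$

PROOF. The potential $\sum_x\exp(\sum_{t'\le t}g_{t'}(x))$ starts at $|X|$. Round $t$ multiplies it by $\nu_t(e^{g_t})\le\exp(\nu_t(g_t+g_t^2))$. Its final value is at least $\exp(\sum_tg_t(x))$. □
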